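# Short proofs of the bounds for combined $(k_1,k_2)$-loop elimination in resource-constrained shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bode and Irnich (2014) analyzed labeling algorithms that forbid short loops with respect to two task sets. They bounded the number of set forms per label, and the number of labels per state, in terms of the loop parameters $k_1,k_2\ge 2$ alone. We give short, self-contained proofs of both bounds. The tight bound on set forms is obtained by a direct count. The bound on labels follows from a dimension argument, which improves it to $k_1!\,k_2!$. This value is best possible when the task sequences are unrestricted. For fixed $k_1,k_2$, the same argument recovers their running time for pricing in the capacitated arc-routing problem, with positive integer service demands and non-negative deadheading costs, without using set forms.

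*Keywords:* Labeling algorithms; Loop elimination; Polynomial method; Arc routing

## 1. Introduction

This paper revisits the worst-case analysis of Bode and Irnich (2014) for the shortest-path problem with resource constraints (SPPRC) and combined $(k_1,k_2)$-loop elimination. The problem arises in branch-and-price for the capacitated arc-routing problem (CARP), where one task set represents the serviced edges and a second represents branching decisions (Bode & Irnich, 2012). Building on the work of Irnich and Villeneuve (2006) on $k$-cycle elimination, they describe the forbidden extensions of a path by a *self-hole set*, stored as a union of *set forms*. Their main result is that an intersection of self-hole sets needs at most

$$\omega(k_1,k_2)=(k_1-1)!^2\,(k_2-1)!^2\binom{k_1+k_2-2}{k_1-1}$$

set forms, and that this is tight. They prove it by classifying set forms by type, deriving a recurrence over pairs of index sets, and verifying a closed form by induction. From it they deduce that at most $\gamma(k_1,k_2)=(k_1+k_2-1)\,\omega(k_1,k_2)$ labels per state are needed. They conclude that, for fixed $k$, CARP pricing with $(k,2)$-loop elimination takes $\mathcal O(C\,D(n,m))$ time. Here $C$ is the vehicle capacity and $D(n,m)$ is the running time of Dijkstra's algorithm.

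We prove all three results with two observations. First, $\omega$ counts something simple: an ordering of the positions of a set form, together with one bounded integer per position. This removes the types, the recurrence and its solution. Second, a self-hole set is the zero set of one polynomial in a space of dimension $k_1!\,k_2!$. This bounds the number of labels by $k_1!\,k_2!\le\gamma$ without reference to $\omega$. It also gives a labeling algorithm in which dominance is a test for linear dependence.

The techniques have clear precedents. The branching behind our count is the one behind the recurrence of Bode and Irnich, and it is a bounded search tree of the kind used by Monien (1985). The bound $k_1!\,k_2!$ can also be deduced from the set-pair theorem of Alon (1985), which was proved with exterior algebra. Our polynomial is a special case of the resultants with which Blokhuis (1990) reproved such theorems. Pruning a dynamic program to a minimum-cost basis is the rank-based approach of Bodlaender, Cygan, Kratsch, and Nederlof (2015) and Fomin, Lokshtanov, Panolan, and Saurabh (2016).

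The closest application of that approach is by Fluschnik, Kellerhals, and Renken (2024). For a single task set, they use the algorithm of Fomin et al. to obtain representative families of size $(e(k-1))^{k-1}$. The need for $k!$ labels with a single task set has also been noted before (see Fukasawa et al., 2006). Our proofs do not rely on any of these results.

Section 2 gives the definitions and theorems, Section 3 compares the bounds, and Section 4 concludes. The proofs are in Appendix A.

## 2. Labeling with combined $(k_1,k_2)$-loop elimination

### 2.1. Paths and states

We are given a digraph with $n$ nodes, $m$ arcs and an origin $s$. Parallel arcs are allowed, and paths may repeat nodes and arcs. A path $P$ has an end node $v(P)$ and a cost $\tilde c(P)$, the sum of its arc costs. Its *state* consists of $v(P)$ and its consumption of all resources other than cost. We write $(P,Q)$ for the concatenation of $P$ with a path $Q$ starting at $v(P)$, and we identify a label with the path it represents.

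### 2.2. Tasks and loops

Let $k_1,k_2\ge2$, and let $\mathcal T^1,\mathcal T^2$ be two task sets, whose elements we number by positive integers. For $h=1,2$, each arc carries a possibly empty sequence of tasks from $\mathcal T^h$. Joining these sequences along $P$ gives $\mathcal T^h(P)$.

A sequence is *$k$-loop-free* if equal tasks in it are at least $k$ places apart. A path $P$ is *loop-free* if $\mathcal T^h(P)$ is $k_h$-loop-free for both $h$.

### 2.3. Dominance

#### 2.3.1. Self-hole sets

The $p$th last task of $\mathcal T^h(P)$ and the $r$th task of $\mathcal T^h(Q)$ are $p+r-1$ places apart in $(P,Q)$. They must therefore differ whenever $p\le k_h-r$. Accordingly, define the set of *positions*

$$I=\{(h,r): h\in\{1,2\},\ 1\le r\le k_h-1\},\qquad d=|I|=k_1+k_2-2.$$

For $i=(h,r)$, put $b_i=k_h-r$. Let $F_i(P)$ be the set of the last $b_i$ tasks of $\mathcal T^h(P)$, or of all its tasks if there are fewer. The two constants of this paper are

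$$d!\prod_{i\in I}b_i=\omega(k_1,k_2)\qquad\text{and}\qquad K:=\prod_{i\in I}(b_i+1)=k_1!\,k_2!. \tag{1}$$

The *word* $x(Q)$ of a path $Q$ has at position $(h,r)$ the $r$th task of $\mathcal T^h(Q)$, or $0$ if there is none. Let $X$ be the set of words obtained in this way from all pairs of a $k_1$-loop-free and a $k_2$-loop-free task sequence.

An entry $x_i$ *hits* $P$ if $x_i\in F_i(P)$. The *self-hole set* of $P$ is

$$H(P)=\{x\in X:\text{ some entry of }x\text{ hits }P\}.$$

For loop-free $P$ and $Q$, we thus have

$$(P,Q)\text{ is loop-free}\iff x(Q)\notin H(P). \tag{2}$$

Suppose that loop-free paths $P_1,\dots,P_g$ have the same state as $P$, cost no more than $P$, and satisfy

$$H(P_1)\cap\dots\cap H(P_g)\subseteq H(P). \tag{3}$$

By (2), every feasible extension of $P$ is then a feasible extension of some $P_j$, so $P$ can be discarded. This is the dominance rule of Bode and Irnich (2014) within one state.

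#### 2.3.2. The number of set forms

A *set form* assigns tasks to some positions and leaves the others free. It stands for the set of words in $X$ that agree with it on the assigned positions.

**Theorem 1.** *For any loop-free paths $P_1,\dots,P_l$, the set $H(P_1)\cap\dots\cap H(P_l)$ is a union of at most $\omega(k_1,k_2)$ set forms. For all $k_1,k_2\ge2$, there are task sets and paths for which fewer set forms do not suffice.*

#### 2.3.3. The number of labels per state

Associate with $P$ the polynomial

$$f_P(x)=\prod_{i\in I}\ \prod_{t\in F_i(P)}(x_i-t).$$

It is not the zero polynomial, and

$$H(P)=\{x\in X: f_P(x)=0\}. \tag{4}$$

The degree of $f_P$ in $x_i$ is at most $b_i$. By (1), all these polynomials lie in one rational vector space of dimension $K$.

**Example 1.** Let $(k_1,k_2)=(3,2)$, and write $y_1,y_2,z$ for the variables of the three positions. If the two task sequences of $P$ end in $(a,b)$ and $(\alpha)$, then

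$$f_P=(y_1-a)(y_1-b)(y_2-b)(z-\alpha).$$

This polynomial has $3\cdot2\cdot2=12$ coefficients.

**Theorem 2.** *If loop-free paths $P_1,\dots,P_g$ satisfy*

$$H(P_1)\supsetneq H(P_1)\cap H(P_2)\supsetneq\dots\supsetneq H(P_1)\cap\dots\cap H(P_g),$$

*then $g\le k_1!\,k_2!\le\gamma(k_1,k_2)$. For all $k_1,k_2\ge2$, there are task sets and paths with a common end node for which $g=k_1!\,k_2!$.*

Sort the labels of one state by cost, and discard each label that satisfies (3) with respect to its predecessors. The remaining labels form a chain as in Theorem 2. Hence the dominance rule of Bode and Irnich, without any change, leaves at most $k_1!\,k_2!$ labels per state.

### 2.4. Complexity of CARP pricing

As in Bode and Irnich (2014), the pricing network has two kinds of arcs:

- *Service arcs* have a positive integer demand and an arbitrary cost, and they carry tasks.
- *Deadheading arcs* have demand zero and a non-negative cost, and they carry no tasks.

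We assume that each single arc is loop-free, since other arcs are useless. The *load* $q(P)$ is the total demand of $P$, and the state of $P$ is $(v(P),q(P))$. A path is *feasible* if it starts at $s$, is loop-free, and has load at most the integer capacity $C\ge1$. Arithmetic on costs and task numbers takes unit time.

Algorithm 1 processes the loads in increasing order, following Letchford and Oukil (2009). A path is called *redundant* if its polynomial lies in the span of the polynomials of the paths accepted so far in its state.

**Algorithm 1.** Labeling with a span test

> GENERATE the trivial path $(s)$ and let it wait
>
> **for** $q=0,1,\dots,C$, **while** a path of load $q$ is waiting **do**
>
> 1. ACCEPT a cheapest waiting path $P$ of load $q$; it stops waiting.
> 2. DISCARD all redundant waiting paths in the state of $P$.
> 3. GENERATE every feasible extension $(P,a)$ by one arc $a$. DISCARD it if it is redundant, and otherwise let it wait.

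**Theorem 3.** *On such a network, Algorithm 1 accepts at most $k_1!\,k_2!$ paths per state. They include a cheapest feasible path for every state that has a feasible path. For fixed $k_1,k_2$, the algorithm runs in $\mathcal O(C\,D(n,m))$ time, where $D(n,m)$ is the time for Dijkstra's algorithm with the same priority queue.*

Fibonacci heaps give $D(n,m)=\mathcal O(m+n\log n)$ (Fredman & Tarjan, 1987). The case $(k_1,k_2)=(k,2)$ is Theorem 4 of Bode and Irnich (2014).

## 3. Comparison of the bounds

Table 1 evaluates the bounds for $k_2=2$, the case that occurs in the CARP. The new label bound is smaller than $\gamma(k,2)$ by the factor $(k+1)(k-1)!/2$.

**Table 1.** Bounds for $(k,2)$-loop elimination.

| $k$ | Set forms, $\omega(k,2)$ | Labels, $\gamma(k,2)$ | Labels, Theorem 2 |
|---|---|---|---|
| 2 | 2 | 6 | 4 |
| 3 | 12 | 48 | 12 |
| 4 | 144 | 720 | 48 |
| 5 | 2880 | 17280 | 240 |

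The tightness examples choose the two task sequences independently, so we do not claim that they occur in CARP pricing networks. The span test is used only as a sufficient condition for (3), and we make no claim about its speed in practice.

## 4. Conclusions

The analysis of combined loop elimination rests on the two products in (1). The first counts the ways of filling in a set form and gives the tight bound $\omega(k_1,k_2)$. The second is the dimension of a space of polynomials and gives the tight bound $k_1!\,k_2!$ on labels per state. Only the second is needed to obtain the running time of CARP pricing for fixed $k_1$ and $k_2$.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

A *code* consists of an ordering of $I$ and a number $p_i\in\{1,\dots,b_i\}$ for each $i\in I$. By (1), there are $\omega(k_1,k_2)$ codes. A code builds a set form as follows.

> Start with all positions free. For $j=1,\dots,l$, if no entry written so far hits $P_j$, take the next position $i=(h,r)$ of the ordering and write there the $p_i$th last task of $\mathcal T^h(P_j)$. If there is no such position or task, the code builds nothing.

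A form built in this way has an entry hitting each $P_j$, so it is contained in the intersection.

Conversely, let $x$ be a word in the intersection. Run the procedure, choosing the code along the way so that only entries of $x$ are written. When $P_j$ calls for an entry, some $x_i$ hits $P_j$. Position $i$ is still free, because no written entry hits $P_j$. Take $i$ as the next position, and choose $p_i$ so that $x_i$ is written. At the end, complete the code arbitrarily. Its form contains $x$. The intersection is therefore the union of the forms built by the codes.

*Tightness.* Take $d$ paths, each with $k_h-1$ tasks from $\mathcal T^h$ for $h=1,2$, all these tasks being distinct. Let each task set also contain a spare task that none of the paths uses.

An entry hits at most one path. So a word lies in the intersection exactly when its $d$ entries hit one path each. There are $d!\prod_i b_i$ ways to choose such entries, and each gives a word of $X$, since the chosen tasks are distinct. Replacing any entry by the spare task gives a word of $X$ outside the intersection. Hence a non-empty set form inside the intersection has no free position and covers only one word. Thus $\omega(k_1,k_2)$ forms are needed. $\square$

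### A.2. Proof of Theorem 2

Let $j\ge2$. If $f_{P_j}$ were a linear combination of $f_{P_1},\dots,f_{P_{j-1}}$, then by (4) it would vanish on $H(P_1)\cap\dots\cap H(P_{j-1})$, and the chain would not decrease at step $j$. Since also $f_{P_1}\ne0$, the $g$ polynomials are linearly independent. Therefore $g\le K=k_1!\,k_2!$.

Moreover, $(k_1+k_2-1)!\ge(k_1+k_2-1)(k_1+k_2-2)\ge k_1k_2$, so

$$\gamma(k_1,k_2)=(k_1+k_2-1)!\,(k_1-1)!\,(k_2-1)!\ \ge\ k_1!\,k_2!.$$

*Tightness.* Let $|\mathcal T^h|=k_h$ for $h=1,2$, and fix a node $v$. For each of the $K$ pairs $\sigma$ of orderings of $\mathcal T^1$ and $\mathcal T^2$, take a path $P_\sigma$ ending at $v$ and a path $Q_\sigma$ starting at $v$, both with task sequences $\sigma$.

In a $k$-loop-free sequence over $k$ tasks, any $k$ consecutive entries contain every task once, so the sequence has period $k$. Hence $(P_\tau,Q_\sigma)$ is loop-free if and only if $\tau=\sigma$. By (2), the word $x(Q_\sigma)$ lies in every $H(P_\tau)$ except $H(P_\sigma)$. The $K$ paths $P_\sigma$, in any order, therefore give a properly decreasing chain. $\square$

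### A.3. Proof of Theorem 3

*Number of labels.* Steps 2 and 3 ensure that no path is redundant when it is selected in Step 1. The polynomials accepted in one state are thus linearly independent, so there are at most $K$ of them. In particular, the algorithm terminates, and every generated path is accepted or discarded.

*Correctness.* An extension by one arc either increases the load, or keeps the load and does not decrease the cost. So paths of equal load are accepted in order of non-decreasing cost, and a discarded path costs at least as much as all paths accepted earlier in its state.

Let $R$ be feasible. Consider the feasible concatenations $(P,Q)$ that have the state of $R$, cost at most $\tilde c(R)$, and begin with a generated path $P$. One example is $((s),R)$. Choose one for which $Q$ has the fewest arcs.

If $P$ was discarded, then $f_P$ is a linear combination of polynomials $f_{P_j}$ of accepted paths with the same state and no greater cost. By (2) and (4), $f_P(x(Q))\ne0$. Hence some $f_{P_j}(x(Q))\neq0$, and we may replace $P$ by $P_j$. So assume that $P$ was accepted. If $Q$ had a first arc $a$, then $(P,a)$ would have been generated, contradicting the choice of $Q$. Thus $Q$ is empty, and $P$ is an accepted path with the state of $R$ and no greater cost.

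*Running time.* A label stores its state, its cost, its predecessor and the last $k_h-1$ tasks of each sequence. For fixed $k_1,k_2$, an extension takes constant time. So does a redundancy test, which is a rank computation on at most $K+1$ vectors of length $K$.

Fix a load $q$. At most $Km$ extensions are attempted from paths of load $q$. Each arc generates at most $K$ paths of load $q$, because their predecessors share one state. Hence at most $Km+1$ paths of load $q$ are generated, and each is tested at most $K+1$ times.

Keep the waiting paths in one list per state. While load $q$ is processed, keep the nodes with a non-empty list in a priority queue, keyed by their cheapest waiting path. Accepting a path takes one delete-min, a scan of that node's list, and at most one reinsertion. Each list is scanned $\mathcal O(K)$ times. A new waiting path of load $q$ takes at most one insertion or decrease-key.

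There are at most $Kn$ deletions, and equally many insertions, since the queue ends empty. Load $q$ therefore takes $\mathcal O(n)$ insertions and deletions and $\mathcal O(m)$ decrease-key operations on a queue of at most $n$ nodes, plus $\mathcal O(n+m)$ other steps. Up to a constant factor, these are the operation counts of Dijkstra's algorithm. Summing over the $C+1$ loads gives $\mathcal O(C\,D(n,m))$. $\square$

## References

Alon, N. (1985). An extremal problem for sets with applications to graph theory. *Journal of Combinatorial Theory, Series A, 40*(1), 82–89.

Blokhuis, A. (1990). Solution of an extremal problem for sets using resultants of polynomials. *Combinatorica, 10*(4), 393–396.

Bode, C., & Irnich, S. (2012). Cut-first branch-and-price-second for the capacitated arc-routing problem. *Operations Research, 60*(5), 1167–1182.

Bode, C., & Irnich, S. (2014). The shortest-path problem with resource constraints with $(k,2)$-loop elimination and its application to the capacitated arc-routing problem. *European Journal of Operational Research, 238*, 415–426.

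Bodlaender, H. L., Cygan, M., Kratsch, S., & Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation, 243*, 86–111.

Fluschnik, T., Kellerhals, L., & Renken, M. (2024). Locally rainbow paths. arXiv:2402.12905.

Fomin, F. V., Lokshtanov, D., Panolan, F., & Saurabh, S. (2016). Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM, 63*(4), Article 29.

Fredman, M. L., & Tarjan, R. E. (1987). Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM, 34*(3), 596–615.

Fukasawa, R., Longo, H., Lysgaard, J., Poggi de Aragão, M., Reis, M., Uchoa, E., & Werneck, R. F. (2006). Robust branch-and-cut-and-price for the capacitated vehicle routing problem. *Mathematical Programming, 106*, 491–511.

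Irnich, S., & Villeneuve, D. (2006). The shortest-path problem with resource constraints and $k$-cycle elimination for $k\ge3$. *INFORMS Journal on Computing, 18*(3), 391–406.

Letchford, A. N., & Oukil, A. (2009). Exploiting sparsity in pricing routines for the capacitated arc routing problem. *Computers & Operations Research, 36*(7), 2320–2327.

Monien, B. (1985). How to find long paths efficiently. *Annals of Discrete Mathematics, 25*, 239–254.
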